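# Design of continuous-time recurrent neural networks that robustly generate a constant fraction of all bipolar vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a recurrent neural network (RNN) with $n$ neurons can take $2^n$ bipolar values. This paper asks how many of them can lie on one periodic sequence when the network runs in continuous time, switches one neuron at a time, and has no inputs or hidden neurons. For the piecewise-linear model, Takahashi et al. (2023) gave families of length $2n$. First, networks are constructed that attain length at least $c2^n$ with $O(n)$ connections, bounded weights, and a tolerance to parameter errors that does not depend on $n$. Length, size and tolerance are thus simultaneously optimal up to constant factors. Next, every even length $m\ge4$ is shown to be attainable with $\log_2m+O(1)$ neurons. Then, the inequalities of Takahashi et al. are shown always to imply convergence to a single limit cycle, as those authors suggested. Finally, the construction is transferred to general sigmoidal activation functions, with a gain independent of $n$.

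**Keywords:** Recurrent neural network; Piecewise-linear activation function; Bipolar vector; Sequence capacity; Margin; Limit cycle

## 1. Introduction

The generation of pattern sequences is one of the oldest subjects in the theory of recurrent neural networks (RNNs). It underlies models of sequential memory (Amari, 1972; Zhang et al., 2013) and of central pattern generators (Ijspeert, 2008). A basic measure of this ability is the number of distinct patterns that $n$ neurons can produce in one period.

For threshold neurons updated in parallel by a clock, this number is known. Arimoto showed that every period up to $2^n$ occurs (Arimoto, 1963; see Ueda, 2001). Chvátal and Goldsmith (2012) and Muscinelli et al. (2017) gave further constructions of period $2^n$. These networks flip many neurons at once, and the precision required of their weights grows with $n$. Kumar et al. (2026) obtained clocked networks that correct random bit errors and have periods $\exp(\Omega(\sqrt n/\log n))$.

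Much less is known without a clock. Peixoto and Drossel (2009) studied trajectories that change one node at a time, but allowed arbitrary Boolean functions. Šíma and Orponen simulated binary counters and clocked networks by continuous-time RNNs (Šíma & Orponen, 2003a, 2003b). They use several neurons per bit, so the simulated states form an exponentially small fraction of all patterns. Takahashi et al. (2023) considered a model of cellular neural network type (Chua & Yang, 1988). They derived linear inequalities under which it generates a prescribed sequence, and proposed maximizing the margin in these inequalities for the sake of analog implementation. They exhibited two families of sequences, both of length $2n$. They asked which other sequences can be realized, and whether the inequalities always force convergence to one limit cycle.

In this paper, we determine the capacity of that model up to a constant factor. There are four contributions. First, and principally, we show that the inequalities can be satisfied for a sequence of at least $c2^n$ distinct vectors, with a constant margin and $O(n)$ connections (Theorem 1). The absence of a clock, limited precision and sparse wiring therefore cost only a bounded number of neurons altogether. Second, we show that the least number of neurons needed for an even length $m$ is $\log_2m+O(1)$ (Theorem 2). This is a continuous-time counterpart of Arimoto's theorem. Third, we answer the convergence question affirmatively (Theorem 3). Finally, we extend the first result to graded-response neurons (Hopfield, 1984) under bounded disturbances (Theorem 4).

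The difficulty is that a counter without a clock needs control circuitry, while each control neuron that is usually idle wastes about half of the patterns. Our solution is to let the same neurons serve as both data and control. The network is an odometer whose digits are layers of geometrically increasing size. A digit that has just wrapped around is in a known pattern. We choose this pattern to be the initial state of a processor, which advances the next digit and then returns to that state.

Several ingredients are borrowed. Two-rail gates with completion signals are standard in self-timed circuits (Muller & Bartky, 1959; Sparsø & Furber, 2001). Writing a bit by coincident row and column signals comes from magnetic core memories (Forrester, 1951). The proof of Theorem 3 adapts the Perron–Frobenius method that Glass and Pasternack (1978) developed for step nonlinearities.

Throughout, a bipolar vector is an element of $\{-1,1\}^n$, and to flip an entry is to change its sign. In superscripts, $\pm1$ is abbreviated to $\pm$.

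## 2. Network model and problem statement

The model is

$$\dot x_i=-x_i+\sum_{j=1}^n w_{ij}f(x_j)+b_i,\qquad f(x)=\frac{|x+1|-|x-1|}{2},\qquad w_{ii}=2, \tag{1}$$

for $i=1,\dots,n$. Its output equals a bipolar vector $\boldsymbol\alpha$ exactly on the region $\mathcal R_{\boldsymbol\alpha}=\{\boldsymbol x\mid \alpha_ix_i\ge1\text{ for all }i\}$.

A *periodic sequence* $S$ of length $m\ge4$ consists of distinct bipolar vectors $\boldsymbol\alpha^0,\dots,\boldsymbol\alpha^{m-1}$, indexed modulo $m$, such that $\boldsymbol\alpha^{k+1}$ is obtained from $\boldsymbol\alpha^k$ by flipping one entry $i_k$. Necessarily $m$ is even and $m\le2^n$. Put

$$g_i(\boldsymbol y)=\sum_{j\ne i}w_{ij}y_j+b_i,\qquad a_i^k=1+\alpha_i^kg_i(\boldsymbol\alpha^k).$$

We say that the RNN *realizes* $S$ if, for all $k$ and all $i\ne i_k$,

$$-a_{i_k}^k>0,\qquad a_i^k>0,\qquad \tfrac12\left(a_i^k+a_i^{k+1}\right)\ge0. \tag{2}$$

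These are inequalities (28)–(30) of Takahashi et al. (2023), whose Theorem 1 gives the following.

**Theorem A.** *If the RNN realizes $S$, then every trajectory starting in $\mathcal R_{\boldsymbol\alpha^0}$ visits $\mathcal R_{\boldsymbol\alpha^1},\mathcal R_{\boldsymbol\alpha^2},\dots$ in this order. Between $\mathcal R_{\boldsymbol\alpha^k}$ and $\mathcal R_{\boldsymbol\alpha^{k+1}}$, only the output of neuron $i_k$ changes.*

The realization has *margin* $\delta$ if all left-hand sides in (2) are at least $\delta$. The *row norm* of the RNN is $\max_i(\sum_{j\ne i}|w_{ij}|+|b_i|)$. With margin $\delta$ and row norm $U$, (2) survives arbitrary relative errors smaller than $\delta/U$ in all off-diagonal weights and biases at once.

**Problem 1.** How long can a periodic sequence realized by $n$ neurons be? How long can it be if the margin and the row norm must be independent of $n$?

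## 3. Analysis

We first express (2) in a discrete form, and then analyze the components used in the design.

### 3.1. Reduction to a switching network

A *switching network* assigns to each neuron $i$ a threshold $\theta_i\ge1$ and an affine function $h_i(\boldsymbol\alpha)$ that does not depend on $\alpha_i$. The *excess* of neuron $i$ is

$$\varepsilon_i(\boldsymbol\alpha)=-\alpha_ih_i(\boldsymbol\alpha)-\theta_i .$$

The neuron is *excited* if $\varepsilon_i\ge0$, and *quiet* if $\varepsilon_i\le-1$. Flipping an excited neuron makes it quiet.

A path $\boldsymbol\alpha^0,\boldsymbol\alpha^1,\dots$ of single flips $i_0,i_1,\dots$ is *clean* if, before each flip, the flipping neuron is excited and all others are quiet, and if

$$\varepsilon_{i_k}(\boldsymbol\alpha^{k-1})+\varepsilon_{i_k}(\boldsymbol\alpha^k)\le-1 \tag{3}$$

for $k\ge1$. For a closed path, (3) is required cyclically. Note that (3) is automatic when $\varepsilon_{i_k}(\boldsymbol\alpha^k)=0$, since neuron $i_k$ was quiet one flip earlier.

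**Lemma 1.** *The distinct vectors of a clean closed path form a periodic sequence. The RNN with $g_i=h_i/(\theta_i-\frac14)$ realizes it with margin $1/(4\max_i\theta_i)$.*

**Proof.** Each vector on the path determines its successor, and no neuron flips twice in succession. Hence the path repeats a periodic sequence. We have

$$a_i^k=-\frac{\varepsilon_i(\boldsymbol\alpha^k)+1/4}{\theta_i-1/4}.$$

This gives the first two inequalities of (2) with the stated margin. For $i\ne i_k$, the mean of $\varepsilon_i(\boldsymbol\alpha^k)$ and $\varepsilon_i(\boldsymbol\alpha^{k+1})$ is at most $-1/2$. This follows from (3) if $i=i_{k+1}$, and from quietness otherwise. The third inequality follows. □

**Example 1.** Let $h_i=\sum_{j<i}\alpha_j-\sum_{j>i}\alpha_j$ and $\theta_i=n-1$, where $n\ge2$. Every excess is $0$ or at most $-2$. Starting from $(1,\dots,1)$, the flips $1,\dots,n,1,\dots,n$ form a clean closed path of length $2n$. This is the first family of Takahashi et al. (2023).

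### 3.2. Driven neurons and cells

Fix the constants

$$q=60,\qquad B=2^{q+2},\qquad K=11B .$$

Each neuron described below has a *sign* $\sigma_i=\pm1$ and an *activity* $z_i=(1+\sigma_i\alpha_i)/2$. It is *active* if $z_i=1$. It also has a constant $\kappa_i\ge0$ and two affine functions of the other neurons, the *internal input* $I_i$ and the *drive* $d_i$. We set

$$h_i=\sigma_iI_i+Kd_i,\qquad \theta_i=\kappa_i+37K .$$

Since $-\alpha_i\sigma_i=1-2z_i$, this gives

$$\varepsilon_i=\eta_i+K(-\alpha_id_i-37),\qquad\text{where }\ \eta_i=(1-2z_i)I_i-\kappa_i . \tag{4}$$

We shall have $|\eta_i|\le K$ at every bipolar vector. Three regimes are used.

- If $-\alpha_id_i\le33$, the neuron is *locked*: $\varepsilon_i\le-3K$.
- If $-\alpha_id_i=37$, it is *free*: $\varepsilon_i=\eta_i$.
- If $-\alpha_id_i=38$, it is *forced*: $0\le\varepsilon_i\le2K$.

A *cell* is a pair of neurons of the same sign, called its *true* and *false* neurons. Its *occupancy* is the sum of their activities. The cell is *empty* if the occupancy is $0$ and *full* if it is $1$. Its *value* is the activity of its true neuron.

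A cell has an *input* $F$, which is a sum of one or two activities outside the cell. Each of its neurons $i$ has a *guard* $\lambda_i$, an integer-valued affine function of neurons outside the cell with $|\lambda_i|\le B$ everywhere. If $i'$ is the other neuron of the cell, we put

$$I_i=5B(F-z_{i'})+\lambda_i-3B,\qquad \kappa_i=2B . \tag{5}$$

**Lemma 2.** *The neurons of a cell always satisfy $|\eta_i|\le K$. Moreover:*

*(a) If the cell is empty and $F=0$, or full and $F=1$, then both neurons have $\eta_i\le-3B$.*

*(b) If it is empty and $F=1$, then both neurons have $\eta_i=\lambda_i$.*

*(c) If it is full and $F=0$, then the active neuron has $0\le\eta_i\le2B$ and the other has $\eta_i\le-3B$.*

**Proof.** If $z_i=0$, then $\eta_i=5B(F-z_{i'}-1)+\lambda_i$. If $z_i=1$, then $\eta_i=B-\lambda_i-5B(F-z_{i'})$. All claims follow from $|\lambda_i|\le B$ and $-1\le F-z_{i'}\le2$. □

A *gate* is a cell whose true and false neurons have guards $\lambda$ and $-1-\lambda$. Exactly one of these is nonnegative, so a gate that fills takes the value $1$ exactly when $\lambda\ge0$. In particular, gates can copy or negate a bit and can form the AND or OR of two possibly negated bits.

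## 4. Design

The network consists of layers $0,1,\dots,T$ and one further neuron. Layer $j-1$ is the *child* of layer $j$. Each layer other than layer $T$ is arranged in rows of $q$ neurons.

A *padding neuron* has $\sigma_i=1$, $I_i=0$ and $\kappa_i=1$, so that $\eta_i=-1$. Layer $0$ consists of padding neurons. Each other layer implements a finite automaton that operates on its child.

### 4.1. Structure of a layer

Let $\alpha_{r,l}$ denote the child's entry in row $r$ and column $l$. The state $\boldsymbol\omega$ of the automaton is a bit string. Among other things, it encodes a row number $J$, a word $\boldsymbol R\in\{-1,1\}^q$, and an instruction. The instruction is *idle*, $\mathrm{write}(l,s)$ or $\mathrm{run}(s)$, where $s=\pm1$ is its *sign*.

In one step, the automaton evaluates the bit $\tau$ that indicates whether

$$\sum_{l=1}^q2^l(\alpha_{J,l}-R_l)\ge0. \tag{6}$$

It then executes the instruction and moves to a state $\Phi(\boldsymbol\omega,\tau)$. The instruction $\mathrm{write}(l,s)$ flips $\alpha_{J,l}$. It is issued only when $\boldsymbol R$ differs from row $J$ exactly in column $l$, and $R_l=s$. The instruction $\mathrm{run}(s)$ lets the child perform half a step of its own automaton.

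The layer consists of padding neurons and two *chains*, indexed by $s=\pm1$. All neurons of chain $s$ have sign $s$. A chain is a *start neuron* followed by a list of cells. The input of the first cell is the activity of the start neuron, and the input of each later cell is the occupancy of its predecessor. A chain is *empty* if none of its neurons is active. It is *full* if its start neuron is active and all its cells are full.

Let $L^s$ be the occupancy of the last cell of chain $s$. The start neuron of chain $s$ has $I_i=1-L^{-s}$ and $\kappa_i=0$. Thus

$$\eta_i=1-L^{-s}\ \text{ if it is inactive},\qquad \eta_i=L^{-s}-1\ \text{ if it is active}. \tag{7}$$

Chain $-1$ has one gate for each bit of $\boldsymbol\omega$. Whenever a guard refers to $\boldsymbol\omega$, it refers to the values of these gates. Chain $+1$ has the following cells, in this order.

1. *Logic gates.* For each row $r$, one gate evaluates (6) with $r$ in place of $J$. Further gates, each placed after its arguments, decode $J$ and the instruction, select $\tau$, and compute $\Phi(\boldsymbol\omega,\tau)$.
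2. *Enable gates.* For each $s$ there are $D$ gates of type $s$, each indicating that the instruction has sign $s$. Their true neurons are the *enable neurons*. The number $D=D_j\ge8$ depends on the layer.
3. *Column gates.* For each $l$ and $s$, a gate with value $p_l^s$ indicates the instruction $\mathrm{write}(l,s)$.
4. *Strobes.* For each $r$ and $s$, a gate with value $v_r^s$ indicates a write of sign $s$ with $J=r$. If $j\ge2$, then for each $s$ a gate with value $u^s$ indicates $\mathrm{run}(s)$. Each strobe is followed immediately by a *wait cell*.

The wait cells have the following guards, where $L^{-s}_{\rm ch}$ refers to the child.

| Strobe | Guard of the true neuron | Guard of the false neuron |
|---|---|---|
| $v_r^s$ | $s\sum_l(\alpha_{r,l}-R_l)+(2q+1)(v_r^s-1)$ | $-v_r^s$ |
| $u^s$ | $-L^{-s}_{\rm ch}+u^s-1$ | $-u^s$ |

The gates of chain $-1$ copy the bits of $\Phi(\boldsymbol\omega,\tau)$ from chain $+1$. Every guard is bounded by $B$ and involves $O(q)$ neurons.

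Let $E$ be the number of active enable neurons of type $+1$ minus the number of type $-1$, divided by $D$. The child's neuron $i$ in row $r$ and column $l$ receives the drive

$$d_i=28E+9(u^+-u^-)+5(v_r^+-v_r^-)+5(p_l^+-p_l^-), \tag{8}$$

where $u^\pm=0$ if $j=1$.

A pattern of a layer is *safe* if $|E|\le1/2$. All patterns of layer $0$ are regarded as safe. A safe pattern gives $|d_i|\le14+9+5+5=33$. Hence *a layer in a safe pattern locks its child, whatever the values of its other neurons*. This is what allows a layer to hold almost arbitrary data.

A layer $j\ge1$ is *at home* if chain $+1$ is empty, chain $-1$ is full and holds the initial state of the automaton, and the padding neurons are inactive. This is a single pattern, and it is safe.

### 4.2. Program of a layer

Number the neurons of each layer so that those with $\alpha_i=1$ at home come first and the enable neurons come last, grouped by type. Read a pattern as a binary number whose first digit is the least significant. This puts a cyclic order on the set $X_j$ of safe patterns of layer $j$.

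The automaton of layer $j$ executes the following algorithm. Its initial state occurs only at the beginning and the end.

> **Algorithm 1.** One turn of layer $j$
>
> 1. Replace the child's pattern by its successor in $X_{j-1}$, using writes that keep the pattern safe.
> 2. If $j\ge2$ and the child is now at home, issue $\mathrm{run}(+1)$ and then $\mathrm{run}(-1)$. Repeat this pair until the child is at home again.
> 3. Return to the initial state.

The next lemma shows that a layer can be less than half as large as its child.

**Lemma 3.** *There is an integer $N^*\ge5$ with the following property. Suppose that the child has $N\ge N^*$ neurons, and that the numbers $D$ of the layer and of its child (if defined) are at most $9+\log_2N$. Then Algorithm 1 can be implemented with at most $2N/5$ neurons in the two chains.*

**Proof.** See Appendix A.1.

Define a permutation $O_j$ of $X_j\times\dots\times X_0$ recursively. It replaces the pattern of layer $j$ by its successor. If $j\ge1$ and this successor is the home pattern, it also applies $O_{j-1}$ to the lower layers. Applying $O_j$ exactly $|X_j|$ times restores layer $j$ and applies $O_{j-1}$ once. By induction, $O_j$ is a single cycle.

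### 4.3. Behavior of the layers

**Lemma 4.** *Let $1\le j\le T$. Suppose that layer $j$ is at home and all lower layers are safe. Give every neuron of layer $j$ the drive $37s$, starting with $s=1$ and reversing $s$ whenever the last cell of chain $-s$ becomes empty. Call the flips between reversals a sweep of sign $s$. Then the following hold.*

*(a) Every sweep is a finite clean path for layers $0,\dots,j$, and its first flip has excess $0$. During the sweep, chain $s$ fills in order, and then chain $-s$ empties in order.*

*(b) At the end of a sweep of sign $s$, all neurons below layer $j$ are quiet. Every neuron of layer $j$ with $\alpha_i=-s$ has $\eta_i\le-1$.*

*(c) Each pair of sweeps performs one step of the automaton. Layer $j$ returns home after finitely many pairs. At its first return, the lower layers have been advanced by $O_{j-1}$.*

**Proof.** We use induction on $j$ and, for fixed $j$, on the number of sweeps. The excess of a neuron depends only on its own layer and the adjacent layers. Hence flips in layer $j$ do not affect the neurons below the child. Initially those neurons are locked.

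*The neurons of layer $j$.* In a sweep of sign $s$, the neurons with $\alpha_i=s$ are locked and the others are free. Apart from padding neurons, which are quiet, the free neurons are the inactive ones in chain $s$ and the active ones in chain $-s$.

At the beginning, chain $s$ is empty and chain $-s$ is full. By (7), the start neuron of chain $s$ has excess $0$. The start neuron of chain $-s$ has excess $-1$ until the last cell of chain $s$ is full, and then has excess $0$.

At any moment, at most one cell has an occupancy different from its input. All other cells are quiet by Lemma 2(a), whatever their guards. There are four cases for the exceptional cell.

- If it lies in chain $-s$, it empties by Lemma 2(c).
- If it is a gate of chain $s$, it fills by Lemma 2(b). Its value is correct, since its arguments are values of full cells or entries of the child.
- If it is a wait cell whose strobe has value $0$, its false guard is $0$ and its true guard is at most $-1$. It fills by Lemma 2(b).
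- If it is a wait cell whose strobe has value $1$, it is treated below.

In the first three cases, the flipping neuron has excess at most $2B$ and had excess at most $-3B$ one flip earlier. So (3) holds.

*The lower layers in a positive sweep.* Until a strobe takes the value $1$, (8) gives $|d_i|\le28+5=33$, so the child is locked. At most one strobe takes the value $1$. From now on, $s$ denotes the sign of the instruction. When the strobe fills, we already have $E=s$.

Suppose that the instruction is $\mathrm{write}(l,s)$. The neuron in row $J$ and column $l$ has entry $-s$ and drive $38s$. It is forced, and it was locked one flip earlier, so (3) holds. All other neurons of the child have $|d_i|\le33$ and are locked. The wait cell has guards $-2$ and $-1$, and is quiet. Thus the addressed neuron flips, after which it is locked. The true guard of the wait cell becomes $0$, and that cell fills. Writes occur only in Step 1, where the child and all lower layers remain safe. So the layers below the child remain locked.

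Suppose that the instruction is $\mathrm{run}(s)$. Every neuron of the child has drive $37s$. In Step 2, these instructions begin with the child at home and the lower layers safe, and their signs alternate, starting with $+1$. Neither the child nor any lower layer changes between them. By the induction hypothesis, the child performs its next sweep, whose first flip has excess $0$. Until its last flip we have $L^{-s}_{\rm ch}=1$, so both guards of the wait cell equal $-1$. After the last flip, the child and the lower layers are quiet by (b). The true guard is now $0$, and the wait cell fills.

In both cases, the child's drives and all lower patterns stay fixed for the rest of the sweep.

*The lower layers in a negative sweep.* If the instruction was idle, the child's drives stay zero. Otherwise each $sd_i$ decreases monotonically to $0$ as chain $+1$ empties. The child's neurons with $\alpha_i=s$ are therefore locked. Those with $\alpha_i=-s$ were quiet at the end of the positive sweep, and by (4) their excesses do not increase. So all lower layers remain quiet.

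This proves (a) and the first part of (b). At the end of a sweep, the free neurons of layer $j$ are padding neurons or lie in cells covered by Lemma 2(a). This gives the rest of (b).

Finally, a positive sweep computes $\Phi(\boldsymbol\omega,\tau)$ and executes the instruction, and the following negative sweep stores the new state. Thus Algorithm 1 is executed. If Step 2 is entered, it terminates and applies $O_{j-2}$, by the induction hypothesis. This proves (c). □

### 4.4. Main result

**Theorem 1.** *There are positive constants $c$, $C$ and $\delta$ such that, for every $n\ge2$, some RNN (1) with $n$ neurons has the following properties.*

1. *It realizes a periodic sequence of length at least $c2^n$.*
2. *The realization has margin $\delta$, and the row norm is at most $3$.*
3. *At most $Cn$ weights are nonzero.*

**Proof.** Example 1 covers any bounded range of $n$ after the constants are adjusted. So let $n$ be large.

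*Sizes.* Put $\nu_j=\lfloor (n-1)/(2^jq)\rfloor$, and let $T\ge1$ be the largest index with $\nu_T\ge N^*$. For $j<T$, give layer $j$ exactly $r_j=\nu_j-\nu_{j+1}=\lceil\nu_j/2\rceil$ rows. Reserve one neuron $\pi$, and put all remaining neurons in layer $T$. Let $N_j$ be the size of layer $j$. Then $q\nu_T\le N_T<2qN^*$. For $j\ge1$, set

$$D_j=8+\min\{j,T-j\}.$$

For $j<T$ we have

$$r_j\ge\nu_{j+1}\ge2^{T-j-1}N^*,\qquad N_{j+1}\ge\frac{q\nu_{j+1}}2\ge\frac{q(r_j-1)}2\ge\frac{2N_j}5 .$$

Hence Lemma 3 applies to layers $1,\dots,T$ in turn. The unused neurons become padding.

*The closed path.* Give every neuron of layer $T$ the drive $37\alpha_\pi$. Put $h_\pi=L^--L^+$ and $\theta_\pi=1$, where $L^\pm$ refer to layer $T$. When $\alpha_\pi=s$, we have $\varepsilon_\pi=L^s-L^{-s}-1$. This is at most $-1$ during a sweep of sign $s$, and it equals $0$ at the end of the sweep. At that moment all other neurons are quiet, by Lemma 4(b). So $\pi$ supplies exactly the reversals assumed in Lemma 4.

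Start with $\alpha_\pi=1$, layer $T$ at home, and all other layers safe. By Lemma 4, the resulting path is clean, and each turn of layer $T$ applies $O_{T-1}$. Since $O_{T-1}$ is a single cycle, the path closes after

$$V_0=\prod_{j<T}|X_j|$$

turns, and these turns begin at distinct vectors.

*Length.* Let $1\le j<T$. For a uniformly random pattern of layer $j$, the number $D_jE$ has mean zero and is a sum of $2D_j$ independent variables, each with range of length $1$. Hoeffding's inequality (Hoeffding, 1963) bounds the probability of $|E|>1/2$ by $2e^{-D_j/4}$. Each integer occurs at most twice among the $D_j$. Therefore

$$V_0\ge2^{n-1-N_T}\prod_{D=8}^\infty\left(1-2e^{-D/4}\right)^2\ge c2^n \tag{9}$$

for an absolute constant $c>0$.

*Parameters.* All thresholds are at most $38K$, so Lemma 1 gives the margin $1/(152K)$. The sum of the absolute values of the coefficients of an affine function, including its constant term, equals its maximum modulus on the bipolar vectors. For $i\ne\pi$, we have $|I_i|\le2K$ and $|d_i|\le47$. Thus $|h_i|\le49K$, while $\theta_i\ge37K$. Also $|h_\pi|\le2$. So the row norm is at most $8/3$.

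A neuron of layer $j$ has $O(q+j)$ inputs, and $N_j=O(n2^{-j})$. Summing over $j$ gives $O(n)$ nonzero weights. □

Each bound has the best possible order. The length is at most $2^n$. Row norm $3$ permits margin at most $2$. A sequence of length $c2^n$ flips at least $n-\log_2(1/c)$ neurons in both directions, and each of them needs a connection from another neuron.

## 5. Realizable lengths of periodic sequences

If no bound is imposed on the precision, the length can be prescribed exactly.

**Theorem 2.** *There is a constant $C'$ such that, for every even $m\ge4$, some RNN (1) with at most $\log_2m+C'$ neurons realizes a periodic sequence of length exactly $m$.*

**Proof.** See Appendix A.2.

At least $\log_2m$ neurons are always necessary. The next proposition shows that this trivial bound cannot always be attained.

**Proposition 1.** *If $n\ge3$ is odd, no RNN (1) with $n$ neurons realizes a periodic sequence of length $2^n$.*

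**Proof.** See Appendix A.3.

For $n=2$, Example 1 has length $2^n$. The full length is also attained for $n=4$.

**Example 2.** Let $h_i=(\boldsymbol H\boldsymbol\alpha)_i$ and $\theta_i=3$, where

$$\boldsymbol H=\begin{bmatrix}0&-3&1&-1\\3&0&-1&-1\\-1&1&0&-1\\1&1&1&0\end{bmatrix}.$$

From $(-1,-1,-1,-1)$, the neurons $1,2,1,3,2,1,2,4$ flip in turn, with excesses $0,2,0,0,0,2,0,0$. All other excesses are at most $-2$, and each excess $2$ is preceded by the excess $-4$ of the same neuron. These flips visit all eight vectors with $\alpha_4=-1$ and end at $(1,1,1,1)$. By symmetry, repeating them closes a clean path. Hence the RNN with weight matrix $2\boldsymbol I+\frac4{11}\boldsymbol H$ and zero biases generates all sixteen bipolar vectors.

## 6. State trajectories of networks generating a periodic sequence

### 6.1. Convergence to a limit cycle

Takahashi et al. (2023) proved convergence to a single limit cycle for $n=2$ (their Proposition 4) and gave a numerical test for $n\ge3$. No such test is needed.

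**Theorem 3.** *If an RNN (1) realizes a periodic sequence, then all trajectories starting in $\mathcal R_{\boldsymbol\alpha^0}$ converge to the same limit cycle.*

**Proof.** See Appendix A.4.

In particular, each network of Theorem 1 has a limit cycle that passes through at least $c2^n$ of the regions $\mathcal R_{\boldsymbol\alpha}$ and attracts every point of those regions.

### 6.2. Other activation functions

Because the margin is uniform in $n$, the shape of the activation function is not important. Let $\varphi:\mathbb R\to[-1,1]$ be Lipschitz continuous with $\varphi(x)\to\pm1$ as $x\to\pm\infty$. An example is $\varphi=\tanh$. Consider

$$\dot x_i=-x_i+\varphi(\gamma x_i)+g_i\big(\varphi(\gamma x_1),\dots,\varphi(\gamma x_n)\big)+\chi_i(t), \tag{10}$$

where $\gamma$ is the gain and the $\chi_i$ are continuous disturbances.

**Theorem 4.** *There are $\gamma_0,\rho>0$, independent of $n$, with the following property. Let $g_i$ and $S$ be as in Theorem 1, and let $\gamma\ge\gamma_0$. If $|\chi_i(t)|\le\rho$ for all $i$ and $t$, then the solution of (10) with $\boldsymbol x(0)=\boldsymbol\alpha^0$ passes through the orthants of $S$ in cyclic order forever. If all $\chi_i$ vanish, then (10) has a periodic orbit with this sequence of at least $c2^n$ orthants.*

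**Proof.** See Appendix A.5.

Small relative errors in the weights and biases, including the self-connections, can be absorbed into the disturbances.

## 7. Conclusions

We have shown that a continuous-time RNN with $n$ neurons can run through a constant fraction of all bipolar vectors, one flip at a time, on an attracting limit cycle. A linear number of connections and a fixed precision suffice. We have also determined, up to an additive constant, the number of neurons needed for every even length, and we have transferred the long cycles to general sigmoidal neurons.

The results concern orders of growth. The constants $c$ and $\delta$ obtained here are far too small for circuit design. The robustness is to parameter errors and bounded disturbances, and does not extend to erroneous flips. Two questions remain open: whether length $2^n$ can be realized for even $n\ge6$, and whether the largest realizable fraction of the vectors tends to $1$.

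## Appendix. Proofs

### A.1. Proof of Lemma 3

The automaton reads row $J$ by trying the words $\boldsymbol R$ in decreasing order of $\sum_l2^lR_l$ until $\tau=1$. At that point $\boldsymbol R$ equals the row. To flip an entry, it reads the row, flips that entry of $\boldsymbol R$, and issues the corresponding write. It can thus read or flip any entry of the child.

For Step 1, it increments the binary number formed by the neurons other than the enable neurons, one digit at a time. This does not affect safety.

If this number overflows and the child has enable neurons, the automaton copies their word into a register and counts upward cyclically to the next safe word. It then flips the differing enable neurons one at a time, always choosing the first whose flip preserves safety. Such a choice exists. Indeed, safety means $|DE|\le\lfloor D/2\rfloor$, and each flip changes $DE$ by $\pm1$. If all outstanding flips act in the same direction, each moves $DE$ toward its safe final value. Otherwise both directions are available, and at least one is safe.

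For Step 2, it compares the child with the home pattern, entry by entry. By the numbering in Section 4.2, this pattern is a block of $1$'s followed by a block of $-1$'s, so it is specified by one integer.

The whole program has a bounded number of lines and a bounded number of registers of $O(\log N)$ bits. Each line performs elementary arithmetic, a comparison or a bit selection. Hence $\Phi$ has a Boolean circuit of size $(\log N)^{O(1)}$.

It remains to count the cells associated with the $N/q$ rows. There are $N/q$ comparison gates. A binary tree of at most $4N/q$ gates decodes $J$, and at most $2N/q$ gates select $\tau$. The row strobes and their wait cells number $4N/q$. The total is at most $11N/q$ cells. The two chains therefore have at most

$$\frac{22N}{60}+(\log N)^{O(1)}$$

neurons, which is at most $2N/5$ for large $N$. □

### A.2. Proof of Theorem 2

Take the switching network constructed in Theorem 1 for a large $n$. Let $m_n$ be the length of its sequence, and let $V$ be the number of flips of $\pi$ to $+1$ in one period. By (9),

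$$c2^n\le V,\qquad 2V\le m_n\le2^n .$$

The patterns of the layers at these $V$ moments are distinct. So the values of $\Lambda=\sum_{i\ne\pi}2^i\alpha_i$ at these moments are distinct.

A *delay unit* consists of three neurons of sign $+1$. Two form a gate with guard $\Lambda-t$, where $t$ is an integer. For this gate we use (5), with $B$ replaced by a bound on its two guards, and we put $h_i=I_i$ and $\theta_i=\kappa_i$. Thus $\varepsilon_i=\eta_i$, and Lemma 2(a)–(c) apply with the new bound. The third neuron has threshold $1$, and its function $h$ is the entry of the gate's true neuron. It therefore copies that neuron, with excess $0$. The output of the unit is the sum of the activities of the third neuron and the false neuron.

When the input of the gate rises from $0$ to $1$, the output rises after two flips if $\Lambda\ge t$, and after one flip otherwise. When the input falls, the output falls after the same number of flips. The unit is quiet at all other times.

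Connect $G$ units in series, with first input $(1+\alpha_\pi)/2$. In the drives of layer $T$, replace $\alpha_\pi$ by twice the last output minus $1$. While a signal passes through the units, $\pi$ is quiet, and the layers are quiet by Lemma 4(b). Condition (3) holds for the new flips as in the proof of Lemma 4. So the new path is clean and closed.

By the choice of $t$, each unit can be made to use two flips on any prescribed number of its $V$ rising signals. We thus obtain every even length in $[m_n+2GV,\ m_n+4GV]$. For $G=1,\dots,\lceil1/c\rceil$, these intervals cover $[2^{n+1},2^{n+2}]$. Every even $m$ in this range is therefore realized with at most $n+3\lceil1/c\rceil$ neurons. Example 1 covers the finitely many remaining values of $m$. □

### A.3. Proof of Proposition 1

The first step is the known self-duality of bijective threshold maps (see the discussion in Zapata-Cortés & Aracena, 2025).

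Suppose that a sequence of length $2^n$ is realized. Regard $g_i$ as a function on $\{-1,1\}^{n-1}$. By (2), the upward flips of neuron $i$ correspond to the set $P=\{g_i>1\}$, and the downward flips to $Q=\{g_i<-1\}$. Hence $|P|=|Q|$. The sets $P$ and $-Q=\{g_i>1+2b_i\}$ are nested, so they are equal.

The successor map therefore commutes with negation. A permutation that commutes with a full cycle is a power of it. Since negation has order two, it is the shift by $2^{n-1}$ steps. Thus an even number of flips leads from $\boldsymbol\alpha^0$ to $-\boldsymbol\alpha^0$, and $n$ is even. □

### A.4. Proof of Theorem 3

Assume first that every neuron flips and that $n\ge3$. Put $\mu_k=-a^k_{i_k}>0$ and $\xi=e^t$. For a saturated neuron, put $\zeta_i=e^t(|x_i|-1)\ge0$.

In $\mathcal R_{\boldsymbol\alpha^k}$, (1) gives $d\zeta_i/d\xi=a_i^k$. The stay in this region therefore acts by

$$\xi\mapsto\xi+\frac{\zeta_{i_k}}{\mu_k},\qquad \zeta_i\mapsto\zeta_i+\frac{a_i^k}{\mu_k}\zeta_{i_k}\quad(i\ne i_k),\qquad \zeta_{i_k}\mapsto0 . \tag{A.1}$$

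During the following transition, $y=\alpha^k_{i_k}x_{i_k}$ obeys $\dot y=y-1-\mu_k$. If the transition begins at $\xi_0$, then $y=1+\mu_k-\mu_k\xi/\xi_0$. So it ends at $\xi_0(1+2/\mu_k)$. Meanwhile, for $i\ne i_k$, the derivative $d\zeta_i/d\xi$ varies affinely in $\xi$ from $a_i^k$ to $a_i^{k+1}$. The transition therefore acts by

$$\xi\mapsto\Big(1+\frac2{\mu_k}\Big)\xi,\qquad \zeta_i\mapsto\zeta_i+\frac{a_i^k+a_i^{k+1}}{\mu_k}\,\xi\quad(i\ne i_k), \tag{A.2}$$

and ends with $\zeta_{i_k}=0$.

By (2), both maps are linear with nonnegative coefficients. On each entry into $\mathcal R_{\boldsymbol\alpha^0}$ we have $\zeta_{i_{m-1}}=0$. So one period acts on the other $n$ coordinates by a nonnegative matrix $\boldsymbol A$.

We show that $\boldsymbol A^3$ is positive. Apply the maps to any nonzero nonnegative vector. Within one period, (A.1) makes $\xi$ positive, because every neuron flips.

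Since at least three neurons flip, there is a $k$ in the second period for which $i_k,i_{k+1},i_{k+2}$ are distinct. At step $k$, (A.2) makes $\zeta_{i_{k+2}}$ positive, and it remains positive until step $k+2$.

Whenever $\zeta_{i_l}>0$ at the start of a step $l$, (A.1) makes all other $\zeta_i$ positive, including $\zeta_{i_{l+1}}$. By induction, this holds at every step from $k+2$ on. So all $n$ coordinates are positive after three periods.

By the Perron–Frobenius theorem, the ratios $\zeta_i/\xi=|x_i|-1$ at successive entries converge to those of the positive eigenvector of $\boldsymbol A$. The limit is a fixed point of the return map and does not depend on the initial state. By continuous dependence, the trajectory converges to the closed orbit through it.

If $n=2$, the conclusion is Proposition 4 of Takahashi et al. (2023).

Finally, a neuron that never flips stays saturated by Theorem A, so it only adds constants to the biases of the others. The preceding cases apply to the neurons that do flip. At successive returns, the state of a neuron that does not flip obeys $x^{(l+1)}=e^{-t_l}x^{(l)}+\beta_l$. The return times $t_l$ and the numbers $\beta_l$ converge to limits independent of the initial state, and $\lim t_l>0$. Hence $x^{(l)}$ also converges to such a limit. □

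### A.5. Proof of Theorem 4

We may assume $\delta\le1$. Put $\mu_k=-a^k_{i_k}\in[\delta,2]$ and $\beta=\delta/4$. Below, $\rho$ is small in terms of $\delta$, and the constants in $O(\rho)$ depend only on $\delta$. Choose $\gamma_0$ so that $|\varphi(\gamma x)-\operatorname{sgn}x|\le\rho$ whenever $|x|\ge\rho$ and $\gamma\ge\gamma_0$.

The cube $[-5,5]^n$ is positively invariant, and $|\dot x_i|\le10$ on it. For a given $k$, write $y_i=\alpha_i^kx_i$, and define the box

$$\mathcal B_k=\{\boldsymbol x\mid \rho\le y_i\le5\text{ for all }i,\ \ y_{i_k}\ge\beta\mu_k\}.$$

Then $\boldsymbol\alpha^0\in\mathcal B_0$. We show that a solution starting in $\mathcal B_k$ reaches $\mathcal B_{k+1}$, and that only $x_{i_k}$ changes sign on the way.

As long as all $y_i\ge\rho$, the bound on the row norm gives

$$|\dot y_i+y_i-a_i^k|\le5\rho .$$

For $i\ne i_k$ we have $a_i^k\ge\delta$, so $y_i$ cannot fall below $\rho$. The coordinate $y_{i_k}$ decreases to $\rho$, in a time $t$ with $e^t\ge1+\beta-O(\rho)$. At that time,

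$$y_i\ge\frac{\beta}{1+\beta}\,a_i^k-O(\rho)\qquad(i\ne i_k). \tag{A.3}$$

While $|y_{i_k}|\le\rho$ and the other coordinates exceed $\rho$, we have $\dot y_{i_k}\le-\mu_k+5\rho\le-\delta/2$. So $y_{i_k}$ reaches $-\rho$ in time $O(\rho)$. The other coordinates move by $O(\rho)$ during this time. They therefore stay above $\rho$ and still satisfy (A.3).

For $i=i_{k+1}$, the margin in the third inequality of (2) gives $a_i^k\ge\mu_{k+1}+2\delta$. Hence $a_i^k/(1+\beta)\ge\mu_{k+1}+\delta$, and (A.3) yields

$$y_i\ge\beta\mu_{k+1}+\beta\delta-O(\rho)\ge\beta\mu_{k+1}.$$

The solution is now in $\mathcal B_{k+1}$, which proves the first claim.

Without disturbances, the map $\mathcal B_k\to\mathcal B_{k+1}$ just described is continuous, because $y_{i_k}$ crosses $-\rho$ transversally. The composition of $m$ such maps sends the compact convex set $\mathcal B_0$ into itself. By Brouwer's theorem it has a fixed point, which lies on the required periodic orbit. □
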